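# Implication between approximate functional dependencies is undecidable when violating pairs are counted

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $g_1$ error of a functional dependency in a relation is the fraction of tuple pairs that violate it. The implication problem for this measure asks whether given upper bounds for the errors of some dependencies force a given upper bound for the error of another. When all the bounds are zero, the problem can be solved in linear time. We show that in general it is undecidable. This holds for one fixed schema and one fixed list of dependencies, with only the numerical bounds as input, and with all of them below any prescribed positive constant. Hence no effective system of inference rules is sound and complete. On the other hand, a linear program determines the best implied bound up to a second-order term, and for dependencies with nonempty left-hand sides this bound can be computed to any accuracy.

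## 1. Introduction

Functional dependencies are useful largely because it is easy to reason about them. Let $r$ be a finite nonempty relation, and let $X$ and $Y$ be sets of its attributes. An ordered pair $(u,v)$ of tuples *violates* the dependency $X\to Y$ if $u[X]=v[X]$ and $u[Y]\ne v[Y]$. The dependency holds in $r$ if there is no such pair. The consequences of a set of dependencies are generated by Armstrong's rules [1] and can be recognized in linear time [3].

In real data, dependencies often hold only approximately. Kivinen and Mannila [9] introduced three measures $g_1,g_2,g_3$ for the error of a dependency $f$. The first is

$$g_1(f,r)=|\{(u,v)\in r\times r \mid (u,v)\text{ violates }f\}|\,/\,|r|^2 .$$

Counting violating pairs is also the basis of later discovery algorithms (see, e.g., [10, 12]). Kivinen and Mannila proved that when an inference rule is applied, the error of the conclusion is at most the sum of the errors of the premises. They also showed that for a single application this cannot be improved. For a whole set of premises, however, the sums need not give the best bound. Can the best bound be found?

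Most later work on implication concerns $g_3$, the fraction of tuples that have to be deleted. Väänänen [16] proposed an axiomatization based on adding errors. Fröhlich et al. [6] showed that it is incomplete in general, though complete for unary dependencies. Kenig and Suciu [8] studied linear bounds for errors measured by entropy. We know of no study of the implication problem for $g_1$ beyond [9].

Undecidability is known for some richer languages. Examples are functional dependencies together with inclusion dependencies [4, 15], conditional affine inequalities between entropies [11], and linear inequalities between subgraph densities [7]. These languages can assert the existence of tuples, express independence, or count configurations of unbounded size. A bound on $g_1$ only limits the frequency of one kind of pair.

In this paper we show that implication for $g_1$ is nevertheless undecidable. We also show that the difficulty lies entirely in a second-order term.

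Section 2 contains the positive results. The best implied bound lies between $1-e^{-z}$ and $z$, where $z$ is the value of a linear program. If the left-hand sides are nonempty, the bound can be computed to any accuracy. In that case the linear program also decides implication whenever the bound to be derived is less than $1/n$, where $n$ is the number of inexact premises.

In Section 3 we encode the computations of a counter machine in a quadratic form in the weights of tuples. In Section 4 we use a projective plane to make this form appear as the second-order term of an error bound. The result, Theorem 4.1, gives a fixed set of exact dependencies and fixed dependencies $Z\to A_0,\dots,Z\to A_K$ for which it is undecidable whether given bounds for the errors of the last $K$ force a fixed bound for the error of the first. As in the proof of Hatami and Norine [7], any departure from an extremal configuration is made too expensive to be useful. Our configuration and encoding are different, since only pairs can be counted.

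As usual, $XY$ stands for $X\cup Y$, and an attribute is identified with the set containing it. The *agree set* of two tuples is the set of attributes on which they have the same value. The symmetric difference of sets is denoted by $\triangle$.

## 2. Bounds for the error of an implied dependency

Let $F$ be a finite set of *premises* $(f_j,\varepsilon_j)$, where $f_j$ is a dependency and the *threshold* $\varepsilon_j\in[0,1]$ is rational. A relation $r$ satisfies $F$ if $g_1(f_j,r)\le\varepsilon_j$ for all $j$. Thus the threshold $0$ expresses an exact dependency. We define

$$\operatorname{err}(F,f)=\sup\{g_1(f,r)\mid r\text{ satisfies }F\},$$

and say that $F$ *implies* $(f,\varepsilon)$ if $\operatorname{err}(F,f)\le\varepsilon$.

We assume that the schema has a row identifier, that is, an attribute mentioned in no dependency. Let $R$ be the set of the other attributes. Dropping the identifier turns a relation into a *weighted relation* over $R$, in which the tuples $u$ have positive rational weights $p(u)$ with sum 1. Every weighted relation arises in this way. The weight of an ordered pair $(u,v)$ is $p(u)p(v)$, and $g_1$ is the total weight of the violating pairs. If $c(X)$ denotes the weight of the pairs that agree on $X$, then $g_1(X\to Y,r)=c(X)-c(XY)$.

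**Example 2.1.** Adding errors can be wasteful for two reasons.

(a) Suppose that any two of $A,B,C$ determine the third exactly, and that $Z\to A$, $Z\to B$ and $Z\to C$ have threshold $\varepsilon$. Adding errors gives the bound $2\varepsilon$ for $Z\to ABC$. But a pair violating $Z\to ABC$ violates at least two premises, so the error is at most $3\varepsilon/2$.

(b) Let $\emptyset\to A$ and $\emptyset\to B$ have threshold $\frac12$. Adding errors says nothing about $\emptyset\to AB$. An inequality of Audenaert [2] states, in our notation, that

$$\sqrt{c(A)}+\sqrt{c(B)}\le 1+\sqrt{c(AB)} .$$

This gives the bound $2\sqrt2-2$, which is best possible. To approach it, give the tuple $(0,0)$ weight $\sqrt2-1$ and spread the remaining weight evenly over the tuples $(0,i)$ and $(i,0)$, $1\le i\le N$, with $N$ large.

The first effect is captured by a linear program. We say that a set $S\subseteq R$ violates $X\to Y$ if $X\subseteq S$ and $Y\not\subseteq S$. Take a variable $\mu_S\ge0$ for each set $S$ that violates $f$. Let $\operatorname{lp}(F,f)\in[0,\infty]$ be the supremum of $\sum_S\mu_S$ subject to

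$$\sum_{S\text{ violates }f_j}\mu_S\le\varepsilon_j\qquad\text{for all }j .$$

**Proposition 2.2.** *We have $1-e^{-\operatorname{lp}(F,f)}\le\operatorname{err}(F,f)\le\operatorname{lp}(F,f)$.*

**Proof.** For the upper bound, let $\mu_S$ be the weight of the pairs with agree set $S$.

For the lower bound, let $\mu$ be feasible. Take independent random variables $\omega_S$ with finite ranges and rational probabilities. Choose them so that two independent copies of $\omega_S$ differ with a probability $\pi_S\le\mu_S$ that is arbitrarily close to $1-e^{-\mu_S}$. For each outcome $\omega$, form a tuple whose value on $A$ is $(\omega_S)_{S\not\ni A}$ and whose weight is the probability of $\omega$.

The agree set of two tuples is the intersection of the sets $S$ at which their outcomes differ. It can violate $f_j$ only if one of these sets does, so $F$ is satisfied. It violates $f$ whenever the outcomes differ, so $f$ has error $1-\prod_S(1-\pi_S)$. $\square$

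**Proposition 2.3.** *Suppose that all left-hand sides are nonempty, that $F$ has $n\ge1$ premises with positive thresholds, and that $\varepsilon<1/n$. Then $F$ implies $(f,\varepsilon)$ if and only if $\operatorname{lp}(F,f)\le\varepsilon$.*

**Proof.** One direction follows from Proposition 2.2. Assume that $\operatorname{lp}(F,f)>\varepsilon$. After deleting the variables that the exact premises force to vanish, we are left with $n$ constraints. Either some variable occurs in none of them, or there is an optimal solution with at most $n$ nonzero entries. In both cases, scaling gives a feasible $\mu$ with at most $n$ nonzero entries and $\varepsilon<\sum\mu_S<1/n$. Then $\sum\sqrt{\mu_S}<1$.

In a relation of $N$ rows, set aside for each $S$ a separate group of $\lfloor N\sqrt{\mu_S}\rfloor$ rows that share their values on $S$. Let no other values coincide. This relation satisfies $F$, and the error of $f$ tends to $\sum\mu_S$ as $N$ grows. $\square$

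For larger errors we can use sampling, in the spirit of [9].

**Proposition 2.4.** *If all left-hand sides are nonempty, then $\operatorname{err}(F,f)$ can be computed to any given accuracy.*

**Proof.** Let $0<\delta<1$. Let $a$ be $\delta$ times the least positive threshold, or $a=\delta$ if there is none. Fix an integer $N>2a^{-2}\ln(2|F|+2)$.

Given a relation $r$ that satisfies $F$, draw $N$ tuples independently and give them distinct identifiers. The expected error of a dependency in the sample is $1-1/N$ times its error in $r$. Changing one draw changes the error by at most $2/N$. By the bounded differences inequality [13], the error deviates from its mean by more than $a$ with probability at most $2e^{-a^2N/2}<1/(|F|+1)$.

Hence in some sample every $f_j$ has error at most $(1+\delta)\varepsilon_j$, and $f$ has error at least $g_1(f,r)-2\delta$. (Exact premises hold in every sample.) Now add $\lceil\delta N\rceil$ rows consisting of new values. This multiplies all errors by a factor between $1-4\delta$ and $1/(1+\delta)$. The result satisfies $F$, and in it $f$ has error at least $g_1(f,r)-6\delta$. It therefore suffices to examine all relations with $N+\lceil\delta N\rceil$ rows, up to renaming of values. $\square$

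## 3. An undecidable inequality for sorted relations

We first prove undecidability for an auxiliary problem in which tuples have sorts. A *sorted schema* consists of the following:

- a finite set $U$ of attributes and a finite set $T$ of *sorts*;
- finitely many *constraints* "$X\to Y$ on $S$", where $\emptyset\ne X\subseteq U$, $Y\subseteq U$ and $S\subseteq T$;
- for certain unordered pairs of distinct sorts $\sigma,\tau$, called *linked*, an attribute $L(\sigma,\tau)\in U$.

An *instance* is a finite set $s$ of tuples over $U$, each with a sort, such that for every constraint the dependency $X\to Y$ holds among the tuples with sorts in $S$. Thus the constraints are conditional functional dependencies [5]. We express the constraint $X\to U$ on $S$ by saying that $X$ is a *key on* $S$.

We require that the constraints make $L(\sigma,\tau)$ a key on $\{\sigma\}$ and a key on $\{\tau\}$. Two tuples are *adjacent* if their sorts $\sigma,\tau$ are linked and they agree on $L(\sigma,\tau)$. Hence the adjacent pairs with two given sorts form a matching.

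For $d\in\mathbb R^T$, an instance $s$ and numbers $x_v\ge0$ ($v\in s$), let

$$Q_d(s,x)=\sum_{v\in s}d_{\operatorname{sort}(v)}\,x_v^2-2\sum_{\{u,v\}\text{ adjacent}}x_ux_v .$$

We call $d$ *safe* if $Q_d(s,x)\ge0$ for all $s$ and $x$.

A two-counter machine acts according to its state and to which of its counters are zero. In one step it changes each counter by $-1$, $0$ or $1$ and enters a new state. It never decrements a zero counter, and it makes no step from the state *halt*. By Minsky's theorem [14], there is a deterministic machine $M$ for which the set of $n\ge2$ such that $M$ halts from the counter values $(n,0)$ is $\Sigma^0_1$-complete. We fix such an $M$. We also fix $\lambda=400$.

**Theorem 3.1.** *There are a sorted schema and a vector $d(t,\vartheta)$ of rational functions over $\mathbb Q$ with the following properties.*

(i) *As $(t,\vartheta)\to(1,1)$, every component of $d(t,\vartheta)$ tends to $\lambda$.*

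(ii) *For $0<t<1$ and $n\ge2$, the vector $d(t,t^n)$ is safe if and only if $M$ does not halt on $n$.*

To construct the schema, we extend $M$ by three states that guess its input. In the state *start* the machine increments the first counter and enters *load*. In *load* it increments the first counter and enters either *load* or *mark*. In *mark* it leaves the counters unchanged and enters the initial state of $M$. If it begins with zero counters and reaches *mark* after $j$ steps, it then runs $M$ on $j$.

A sort consists of a state, a *phase* in $\mathbb Z_3$, and a *status* for each counter. The status is *zero*, *odd* or *even*, where the last means positive and even. The parity of *odd* is 1, and that of the other two is 0. We keep only one sort with the state *start*, namely the one with phase 0 and both statuses *zero*.

A sort $\sigma$ whose state is not *halt* prescribes the changes of the counters and the possible next states. We say that $\tau$ *follows* $\sigma$ if its state is a possible next state, its phase is greater by one, and its statuses satisfy three conditions:

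- an unchanged counter keeps its status;
- a changed counter changes its parity;
- an incremented counter does not get the status *zero*.

The attributes are $E_\pi$ for $\pi\in\mathbb Z_3$, two attributes $I$ and $W$, and $C_{\kappa,0},C_{\kappa,1}$ for each counter $\kappa$. If $\tau$ follows $\sigma$ and $\sigma$ has phase $\pi$, then these sorts are linked by $E_\pi$. The start sort is linked to every mark sort by $I$. The constraints are as follows.

**(C1)** Each of $E_\pi$ and $E_{\pi-1}$ is a key on the set of sorts of phase $\pi$. The attribute $I$ is a key on the start sort, and also on the set of mark sorts.

**(C2)** Let $\tau$ follow $\sigma$, where $\sigma$ has phase $\pi$ and gives counter $\kappa$ the parity $e$. On $\{\sigma,\tau\}$ we require $E_\pi\to I$. On the same set we require $E_\pi\to C_{\kappa,e}$ unless $\sigma$ decrements $\kappa$, and $E_\pi\to C_{\kappa,1-e}$ unless $\sigma$ increments $\kappa$.

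**(C3)** $C_{\kappa,e}\to C_{\kappa,1-e}$ on the set of sorts in which $\kappa$ has parity $e$.

**(C4)** $I\to C_{\kappa,0}$ on the set of sorts in which $\kappa$ has status *zero*.

**(C5)** $I\to W$ on the set of all sorts except the start sort. The attribute $W$ is a key on the set consisting of the start sort and the mark sorts. Finally, $C_{\kappa,0}\to W$ on the set consisting of the start sort and the sorts in which $\kappa$ has status *even*.

A tuple $v$ is a *successor* of $u$, and $u$ is a *predecessor* of $v$, if they are adjacent and the sort of $v$ follows that of $u$. By (C1), every tuple has at most one successor and at most one predecessor. Likewise, the adjacent pairs consisting of a start tuple and a mark tuple form a matching. A *complete path* is a sequence $v_0,\dots,v_l$ that leads by successors from a start tuple to a halt tuple.

**Lemma 3.2.** (i) *A complete path contains exactly one mark tuple $v_j$. This tuple is adjacent to $v_0$, and $M$ halts on $j$.*

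(ii) *If $M$ halts on $n\ge2$, then some instance consists of just one complete path, with mark tuple $v_n$.*

The lemma is proved in Appendix A.

**Proof of Theorem 3.1.** We first obtain (ii) alone. Write $\mathbf 1[\cdot]$ for the indicator of a condition on the state of $\sigma$. Put $\eta=\vartheta^2(1-t)^4/9$ and

$$\tilde d_\sigma=t\,\mathbf 1[\text{not halt}]+t^{-1}\mathbf 1[\text{not start}]+\vartheta\,\mathbf 1[\text{start}]+\vartheta^{-1}\mathbf 1[\text{mark}]-\eta\,\mathbf 1[\text{halt}].$$

Let $\vartheta=t^n$. For each tuple $u$ with a successor $v$, we collect the terms

$$tx_u^2+t^{-1}x_v^2-2x_ux_v=t^{-1}(x_v-tx_u)^2 .$$

We do the same, with $\vartheta$ in place of $t$, for each start tuple $u$ adjacent to a mark tuple $v$. No term of $Q_{\tilde d}$ is used twice.

If $M$ halts on $n$, take the instance of Lemma 3.2(ii) and let $x_{v_i}=t^i$. All the squares vanish, and $Q_{\tilde d}=-\eta t^{2l}<0$.

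Suppose that $M$ does not halt on $n$. For every instance we have

$$Q_{\tilde d}\ \ge\sum_{v\text{ successor of }u}(x_v-tx_u)^2+\sum_{\substack{u\text{ start},\ v\text{ mark}\\ \text{adjacent}}}(x_v-t^nx_u)^2+\sum_{\substack{v\text{ not start,}\\ \text{no predecessor}}}x_v^2-\eta\sum_{v\text{ halt}}x_v^2 .$$

From each halt tuple, follow predecessors as far as possible. Since a halt tuple has no successor, this gives a path $v_0,\dots,v_l$ without repetitions that ends in the halt tuple. Different halt tuples give disjoint paths. Let $a^2$, with $a\ge0$, be the total of those squares in the first three sums that involve only tuples of this path. It suffices to show that $\eta x_{v_l}^2\le a^2$.

Since $|x_{v_i}-tx_{v_{i-1}}|\le a$, we have $|x_{v_i}-t^ix_{v_0}|\le a/(1-t)$ for all $i$. If $v_0$ is not a start tuple, then $x_{v_0}\le a$. Otherwise the path is complete, and by Lemma 3.2(i) its mark tuple $v_j$ is adjacent to $v_0$ and has $j\ne n$. Then

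$$t^n(1-t)\,x_{v_0}\le|t^j-t^n|\,x_{v_0}\le |t^jx_{v_0}-x_{v_j}|+|x_{v_j}-t^nx_{v_0}|\le\frac{2a}{1-t}.$$

In both cases $x_{v_l}\le x_{v_0}+a/(1-t)\le 3a/(t^n(1-t)^2)$, as required.

It remains to arrange (i). Let $d^\circ_\sigma\in\{1,2,3\}$ be the value of $\tilde d_\sigma$ at $t=\vartheta=1$. For each sort $\sigma$, of phase $\pi$, add $\lambda(\lambda-d_\sigma^\circ)$ new *leaf* sorts. Each is linked only to $\sigma$, by $E_\pi$, and its only constraint is that $E_\pi$ is a key on it. Let $d$ have the value $\lambda$ on the leaf sorts and $\tilde d_\sigma+\lambda-d^\circ_\sigma$ on the old ones. Then (i) holds.

A leaf tuple $y$ has at most one neighbour $v$, and $\lambda x_y^2-2x_yx_v\ge-x_v^2/\lambda$. The leaves adjacent to a tuple $v$ of sort $\sigma$ therefore contribute at least $-(\lambda-d^\circ_\sigma)x_v^2$. Hence $Q_d$ is at least the value of $Q_{\tilde d}$ on the tuples of the old sorts. Equality is attained by giving every $v$ all its possible leaves, with $x_y=x_v/\lambda$ and with new values outside the link attribute. Thus $d$ is safe if and only if $\tilde d$ is. $\square$

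## 4. Undecidability of implication

We now return to ordinary relations.

**Theorem 4.1.** *For every $\alpha>0$ there are a schema with distinguished attributes $Z,A_0,\dots,A_K$, a finite set $\Sigma$ of dependencies with nonempty left-hand sides, and a rational $0<\varepsilon_0<\alpha$ for which the following problem is $\Pi^0_1$-complete.*

*Given rationals $0<\varepsilon_1,\dots,\varepsilon_K<\alpha$, decide whether every relation $r$ that satisfies $\Sigma$ exactly and has*

$$g_1(Z\to A_i,r)\le\varepsilon_i\qquad(i=1,\dots,K)$$

*also has $g_1(Z\to A_0,r)\le\varepsilon_0$.*

The following consequences are verified at the end of the section.

**Corollary 4.2.** *For the fixed dependencies of Theorem 4.1, the following hold.*

(i) *No recursively enumerable proof system derives exactly the valid implications.*

(ii) *No computable function of the thresholds bounds the size of the smallest counterexample to an invalid implication.*

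(iii) *No finite Boolean combination of polynomial inequalities in the thresholds, even with arbitrary real coefficients, characterizes the valid implications.*

The construction generalizes the relation of Example 2.1(b). One tuple carries almost all the weight. The attributes $A_1,\dots,A_K$ are the points of a projective plane, and each light tuple differs from the heavy one on a line, which serves as its sort. We choose the thresholds so that the terms linear in the light weights cancel. What remains is essentially $Q_d$.

Fix the sorted schema of Theorem 3.1 and a prime $q\ge|T|$ that is sufficiently large in terms of this schema and $\alpha$. *From now on, the constants in $O(\cdot)$ depend only on the sorted schema.*

Let $P=\{1,\dots,K\}$, where $K=q^2+q+1$, be the set of points of the projective plane over $\mathbb F_q$. There are $K$ lines. Each line has $k=q+1$ points, each point is on $k$ lines, and two lines meet in exactly one point. The incidence matrix is invertible, because its product with its transpose is $q$ times the identity plus the all-ones matrix. A sum over $i$ always ranges over $P$.

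We identify $T$ with a set of lines no three of which are concurrent. Lines of the form $y=ax+a^2$ have this property.

*The exact dependencies.* Let $R=\{Z,A_0,\dots,A_K\}\cup U$. The schema consists of $R$ and a row identifier. For $J\subseteq P$, write $[J]=\{Z\}\cup\{A_i\mid i\in P\setminus J\}$. The set $\Sigma$ consists of the following dependencies.

**(D1)** $[\emptyset]\to R$, $\ ZA_0\to R$ and $ZU\to R$.

**(D2)** $[J]\to A_i$, whenever $|J|<2q$ and $i\in J$ lies on no line contained in $J$.

**(D3)** For distinct lines $\sigma,\tau$: the dependency $[\sigma\triangle\tau]\to L(\sigma,\tau)$ if they are linked sorts, and $[\sigma\triangle\tau]\to R$ otherwise.

**(D4)** $[\sigma\cup\tau]X\to Y$, for each constraint $X\to Y$ on $S$ and all $\sigma,\tau\in S$, equal or not.

A *block* of a weighted relation is a maximal set of tuples with the same $Z$-value. For $u,v$ in one block, let $\operatorname{diff}(u,v)=\{i\in P\mid u[A_i]\ne v[A_i]\}$. Call the pair *far* if $|\operatorname{diff}(u,v)|\ge2q$.

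If $\Sigma$ holds, then distinct tuples $u,v$ of a block differ on $A_0$, and

$$\operatorname{diff}(u,v)\text{ is a line, or }(u,v)\text{ is far.}\tag{1}$$

Indeed, the set is nonempty by (D1). If it has fewer than $2q$ points, it is a union of lines by (D2), and two lines already cover $2q+1$ points.

*The thresholds.* Put

$$m=\frac\lambda q,\qquad\beta_0=\frac{\lambda}{k+\lambda-k^2/K},\qquad\beta=\frac{k\beta_0}K,\qquad w=\frac1{1-\beta},\qquad w_0=\frac k{1-\beta_0}.$$

Then $w_0=(k+\lambda)w$. We also have $m-O(q^{-2})\le\beta_0\le m$ and $\beta\le\lambda/q^2$.

For each $\sigma\in T$, choose a point $i_\sigma\in\sigma$ on no other line of $T$. Choose also a point $i_*$ on no line of $T$. Given a rational vector $d$ close to $(\lambda,\dots,\lambda)$, define $\beta_{i_\sigma}$ by

$$1/(1-\beta_{i_\sigma})=w(1+\lambda-d_\sigma).$$

Let $\beta_i=\beta$ at all other points except $i_*$, and determine $\beta_{i_*}$ by

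$$\sum_i\beta_i=k\beta_0 .\tag{2}$$

For $i\in P$, let $w_i=1/(1-\beta_i)$. For each line $\tau$, let $D_\tau=w_0-\sum_{i\in\tau}w_i$. By construction,

$$D_\sigma=wd_\sigma\ \text{ for }\sigma\in T,\qquad w_i=w\ \text{ if $i$ lies on two lines of }T.\tag{3}$$

Let $(\mu_\tau)$ be the solution of the equations $\sum_{\tau\ni i}\mu_\tau=\beta_i$, $i\in P$. At $d=(\lambda,\dots,\lambda)$ we have $\beta_i=\beta$, $\mu_\tau=\beta/k$ and $D_\tau=\lambda w$. By continuity, there is a rational $\zeta>0$ such that $\max_\sigma|d_\sigma-\lambda|\le\zeta$ implies

$$0<\beta_i\le2\lambda/q^2,\qquad\mu_\tau>0,\qquad D_\tau\ge3\tag{4}$$

for all points $i$ and all lines $\tau$. We consider only such vectors $d$.

The thresholds are $\varepsilon_i=2\beta_i-\beta_i^2$ for $i=0,\dots,K$. The threshold $\varepsilon_0=2m-O(q^{-2})$ does not depend on $d$. For $i\in P$ we have $0<\varepsilon_i\le4\lambda/q^2=(m/10)^2$. In particular, all thresholds are less than $\alpha$.

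We shall use the identity

$$2b-b^2-\varepsilon_i=2(1-\beta_i)(b-\beta_i)-(b-\beta_i)^2\qquad(i=0,\dots,K).\tag{5}$$

We abbreviate $g_1(Z\to A_i,r)$ to $\gamma_i$.

**Lemma 4.3.** *If $d$ is not safe, then some weighted relation satisfies $\Sigma$ and has $\gamma_i\le\varepsilon_i$ for all $i\in P$, but $\gamma_0>\varepsilon_0$.*

**Proof.** Take an instance $s$ and positive rationals $x_v$ with $Q_d(s,x)<0$. We build a relation with one block. It has three kinds of tuples:

- a tuple $h$, with $h[A_i]=0$ for all $i\in P$;
- an extension to $R$ of each $v\in s$, whose *type* is the sort of $v$;
- for each line $\tau$, a set of $N$ *fillers* of type $\tau$.

A tuple of type $\tau$ has the value 0 on $A_i$ for $i\in P\setminus\tau$. Two adjacent tuples of $s$ share a new value on $A_i$, where $i$ is the common point of their types. This is consistent, since no third line of $T$ passes through $i$ and the adjacent pairs with two given sorts form a matching. All remaining entries are new values, each used once.

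Thus $\operatorname{diff}(h,v)$ is the type of $v$. For distinct $u,v$ of types $\sigma,\tau$, the set $\operatorname{diff}(u,v)$ is $\sigma\triangle\tau$ if they are adjacent, and $\sigma\cup\tau$ otherwise. This gives (D1) and (D2).

For $u\ne h$ and $v\ne u$, the set $\operatorname{diff}(u,v)$ contains at least $q$ points of the type of $u$. A line other than $\sigma$ and $\tau$ has at most two points in $\sigma\cup\tau$. So if two distinct tuples agree on $[\sigma\cup\tau]$, each of them is $h$ or has type $\sigma$ or $\tau$. If $\sigma\ne\tau$ and the tuples also agree at the common point of $\sigma$ and $\tau$, they must be adjacent, which gives (D3). If they agree on a nonempty subset of $U$, both come from $s$, which gives (D4).

We now choose the weights. Let $\varphi_0=\sum_vx_v^2$. For $i\in P$, let $\varphi_i$ be the sum of $x_ux_v$ over the ordered pairs of tuples from $s$, equal or not, that have the same nonzero value on $A_i$. By (3),

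$$w_0\varphi_0-\sum_iw_i\varphi_i=wQ_d(s,x).$$

For a small rational $\xi>0$, put $b_i=\beta_i+\xi^2w_i\varphi_i/2$ for $i\in P$, and $b_0=\frac1k\sum_ib_i$. Let $(\mu'_\tau)$ solve $\sum_{\tau\ni i}\mu'_\tau=b_i$. Then $\sum_\tau\mu_\tau'=b_0$, and $\mu'_\tau\to\mu_\tau>0$ as $\xi\to0$.

Give $h$ the weight $1-b_0$ and each $v\in s$ the weight $\xi x_v$. Give the fillers of type $\tau$ equal weights that bring the total weight of this type to $\mu'_\tau$. For small $\xi$, all weights are positive.

The tuples with a nonzero value on $A_i$ have total weight $b_i$. Hence (5) gives, for $i\in P$,

$$\gamma_i\le2b_i-b_i^2-\xi^2\varphi_i=\varepsilon_i-(b_i-\beta_i)^2\le\varepsilon_i .$$

The squares of the filler weights add up to at most $1/N$. By (2), we have $b_0-\beta_0=\xi^2\sum_iw_i\varphi_i/(2k)$. Therefore

$$\gamma_0\ge2b_0-b_0^2-\xi^2\varphi_0-\frac1N=\varepsilon_0-\xi^2\frac{w}{w_0}Q_d(s,x)-(b_0-\beta_0)^2-\frac1N .$$

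The term $(b_0-\beta_0)^2$ is proportional to $\xi^4$. Taking first $\xi$ small and then $N$ large, we get $\gamma_0>\varepsilon_0$. $\square$

For the converse we have to consider arbitrary relations. The next lemma treats a single block. Its proof is given in Appendix B.

**Lemma 4.4.** *Let $d$ be safe. Suppose that a weighted relation with one block satisfies $\Sigma$ and has $\gamma_i\le2\varepsilon_i$ for all $i\in P$. Then there are numbers $w'_0=w_0+O(1/q)$ and $w'_i=w_i+O(q^{-2})$, $i\in P$, such that*

$$w'_0(\gamma_0-\varepsilon_0)\le\sum_iw'_i(\gamma_i-\varepsilon_i).$$

We also need to know that using several blocks does not help. For a union $B$ of blocks, let $\gamma_i(B)$ be the weight of the pairs in $B$ that violate $Z\to A_i$. Let $\Phi(B)$ be the weight of the far pairs in $B$. These weights are not renormalized. If $\Sigma$ holds, then (1) gives

$$\sum_i\gamma_i(B)\ge k\gamma_0(B)+(q-1)\Phi(B).\tag{6}$$

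**Lemma 4.5.** *Suppose that a weighted relation satisfies $\Sigma$ and has $\gamma_i\le\nu^2$ for all $i\in P$, where $\nu>0$. If $B$ is a union of blocks with weights $p_1,\dots,p_l$, then*

$$\gamma_0(B)\le\Phi(B)+2\Big(\Phi(B)\sum_jp_j^2\Big)^{1/2}+2\nu\sum_jp_j .$$

**Proof.** By the Cauchy–Schwarz inequality, it is enough to treat a single block $B$. Order its tuples by nonincreasing weight. Fix a tuple $u$. For a line $\tau$, let $Y_\tau$ be the set of later tuples $v$ with $\operatorname{diff}(u,v)=\tau$. Let $y_\tau$ be the weight of $Y_\tau$, and put $y(u)=\sum_\tau y_\tau$.

By (1), any two distinct tuples of $Y_\tau\cup\{u\}$ differ at all points of $\tau$. Hence, for $i\in\tau$,

$$\nu^2\ge\gamma_i\ge\sum_{v\in Y_\tau}p(v)\big(y_\tau-p(v)+p(u)\big)\ge y_\tau^2 .$$

For $\sigma\ne\tau$, a tuple of $Y_\sigma$ and a tuple of $Y_\tau$ differ throughout $\sigma\triangle\tau$, so they form a far pair. Thus

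$$\Phi(B)\ge y(u)^2-\sum_\tau y_\tau^2\ge y(u)\,(y(u)-\nu),$$

and so $y(u)\le\sqrt{\Phi(B)}+\nu$. The claim follows, since (1) gives $\gamma_0(B)=\Phi(B)+2\sum_{u\in B}p(u)y(u)$. $\square$

**Proof of Theorem 4.1.** We claim that the implication is valid if and only if $d$ is safe. One direction is Lemma 4.3. For the other, let $d$ be safe, and suppose that a weighted relation $r$ satisfies $\Sigma$, has $\gamma_i\le\varepsilon_i$ for $i\in P$, and has $\gamma_0>\varepsilon_0$.

Let $B_1$ be a heaviest block, with weight $1-\delta$, and let $B_2$ be the union of the other blocks. We first show that $\delta\le\frac14$. By (6) and (2),

$$(q-1)\Phi(r)\le\sum_i\varepsilon_i-k\varepsilon_0=k\beta_0^2-\sum_i\beta_i^2\le km^2 .$$

Hence $\sqrt{\Phi(r)}\le m+O(q^{-2})$. The squares of the block weights add up to at most $1-\delta$. Lemma 4.5, with $\nu=m/10$, now gives

$$2m-O(q^{-2})=\varepsilon_0<\gamma_0\le2m\sqrt{1-\delta}+m/5+O(q^{-2}).$$

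Thus $\sqrt{1-\delta}\ge0.9-O(1/q)$, and $\delta\le\frac14$.

Normalizing $B_1$ to total weight 1 multiplies the weights of its pairs by $(1-\delta)^{-2}\le2$. Lemma 4.4 therefore applies to it. It yields positive numbers $w'_0=k+\lambda+O(1/q)$ and $w'_i=1+O(q^{-2})$. Define

$$\Lambda(B)=w'_0\gamma_0(B)-\sum_iw'_i\gamma_i(B),\qquad V=w'_0\varepsilon_0-\sum_iw'_i\varepsilon_i .$$

The lemma and our assumption on $r$ give, respectively,

$$\Lambda(B_1)\le(1-\delta)^2V,\qquad\Lambda(B_1)+\Lambda(B_2)>V.\tag{7}$$

We next estimate $V$. Replacing the numbers $w'_0,w'_i$ by $w_0,w_i$ changes it by $O(q^{-2})$. Also $w_0\varepsilon_0=2k\beta_0+w_0\beta_0^2$, and $w_i\varepsilon_i=2\beta_i+w_i\beta_i^2$ for $i\in P$. So (2) and (4) give

$$V=w_0\beta_0^2-\sum_iw_i\beta_i^2+O(q^{-2})=\lambda^2/q+O(q^{-2}).$$

Finally, write $\Phi=\Phi(B_2)$. We apply (6), then Lemma 4.5, and then maximize over $\sqrt\Phi$:

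$$\begin{aligned}\Lambda(B_2)&\le(\lambda+1)\gamma_0(B_2)-(q-2)\Phi\\&\le-(q-\lambda-3)\Phi+2(\lambda+1)\delta\sqrt\Phi+(\lambda+1)\delta m/5\\&\le\frac{(\lambda+1)^2\delta^2}{q-\lambda-3}+\frac{(\lambda+1)\lambda\delta}{5q}.\end{aligned}$$

Since $\delta\le\frac14$, $\lambda=400$ and $q$ is large, this is at most $\delta\lambda^2/(2q)\le\delta V$. As $(1-\delta)^2+\delta\le1$, we have a contradiction with (7). This proves the claim.

Given $n\ge2$, Theorem 3.1(i) lets us find a rational $t\in(0,1)$ for which all components of $d(t,t^n)$ are within $\zeta$ of $\lambda$. From this vector we compute the rational thresholds $\varepsilon_1,\dots,\varepsilon_K$. By the claim and Theorem 3.1(ii), the implication is valid exactly when $M$ does not halt on $n$. Hence the problem is $\Pi^0_1$-hard. It belongs to $\Pi^0_1$ because counterexamples are finite and can be checked. $\square$

**Proof of Corollary 4.2.** If (i) or (ii) failed, the problem would be decidable.

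For (iii), note that our thresholds are fixed rational functions of $(t,\vartheta)$. For each fixed $t$, a given polynomial in the thresholds becomes a rational function of $\vartheta$ whose degree is bounded independently of $t$. A finite Boolean combination of polynomial inequalities therefore changes its truth value only a bounded number of times as $\vartheta$ decreases.

But for any $N$, taking a rational $t$ close to 1 makes all the values $\vartheta=t^2,\dots,t^N$ available. Along these values, validity changes whenever the halting behaviour of $M$ does. The number of changes is unbounded in $N$, since the halting set is neither finite nor cofinite. $\square$

## 5. Concluding remarks

We have studied how the $g_1$ error passes from a set of dependencies to their consequences. To first order the answer is given by a linear program. For nonempty left-hand sides the exact answer is a computable real number, but no algorithm can compare it with a given rational.

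Since $K$ and $\varepsilon_0$ are fixed in Theorem 4.1, there is a constant $C$ such that implication is undecidable under the restriction $\varepsilon<C/n$. In this sense the decidable range $\varepsilon<1/n$ of Proposition 2.3 is optimal up to a constant factor.

Our schema is very large, and we do not know how few inexact premises suffice for undecidability. The reduction also uses exact premises in an essential way. It remains open whether the problem is undecidable when every threshold is positive.

The proof depends on the fact that $g_1$ is a quadratic form in the weights of the tuples. It does not apply to $g_2$ or $g_3$, which are piecewise linear in the weights. Nor have we treated the variant of $g_1$ with the denominator $|r|(|r|-1)$.

## Appendix A. Proof of Lemma 3.2

(i) The states along a complete path are *start*, then *load* one or more times, then *mark*, and then states of $M$. So there is exactly one mark tuple $v_j$. By (C2), all tuples of the path agree on $I$. In particular, $v_0$ and $v_j$ are adjacent.

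By the first two parts of (C5), the tuples $v_1,\dots,v_l$ agree on $W$ and $v_0$ differs from them there. The last part of (C5) then gives the following.

$(*)$ *If counter $\kappa$ has status* even *in $v_i$, then $v_i[C_{\kappa,0}]\ne v_0[C_{\kappa,0}]$.*

Fix a counter $\kappa$. Let $c_i$ be the sum of the changes prescribed for it by the sorts of $v_0,\dots,v_{i-1}$. The status in $v_i$ has parity $e=c_i\bmod2$. Write $\operatorname{top}(i)=v_i[C_{\kappa,e}]$ and $\operatorname{below}(i)=v_i[C_{\kappa,1-e}]$. By (C2), the step from $i-1$ to $i$ behaves as follows:

- if the counter is unchanged, both values are preserved;
- after an increment, $\operatorname{below}(i)=\operatorname{top}(i-1)$;
- after a decrement, $\operatorname{top}(i)=\operatorname{below}(i-1)$.

Let $i^*$ be the least index such that $c_{i^*}=c_i$ and $c_{i'}\ge c_i$ for all $i^*\le i'\le i$. Suppose that $c_0,\dots,c_i$ are nonnegative. Then $i^*=0$ if $c_i=0$, and otherwise the step into $i^*$ is an increment.

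We prove three statements by induction on $i$: that $c_i\ge0$; that $v_i$ and $v_{i^*}$ agree on $C_{\kappa,0}C_{\kappa,1}$; and that the status in $v_i$ describes $c_i$ correctly. All three are clear for $i=0$.

After an increment we have $i^*=i$, and after a step without change we have $i^*=(i-1)^*$. In these cases the first two statements follow at once.

A decrement occurs only when the status in $v_{i-1}$ is not *zero*, so then $c_{i-1}\ge1$ and $c_i\ge0$. Let $a=(i-1)^*$. The step into $a$ is an increment, so $c_{a-1}=c_i$ and $i^*=(a-1)^*$. Moreover,

$$\operatorname{top}(i)=\operatorname{below}(i-1)=\operatorname{below}(a)=\operatorname{top}(a-1).$$

By (C3), $v_i$ agrees on both attributes with $v_{a-1}$, and hence with $v_{i^*}$.

It remains to check the status. If $c_i$ is odd, the status is correct by parity. If $c_i=0$, then $v_i$ agrees with $v_0$ on $C_{\kappa,0}$, so by $(*)$ its status is *zero*. If $c_i$ is positive and even, then $v_{i^*}$ was entered by an increment and has status *even*. By $(*)$, $v_i[C_{\kappa,0}]=v_{i^*}[C_{\kappa,0}]\ne v_0[C_{\kappa,0}]$. By (C4), the status in $v_i$ is then not *zero*. This completes the induction.

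Thus the path describes a genuine computation. The counters have the values $(j,0)$ at $v_j$, and so $M$ halts on $j$.

(ii) Take the halting computation of the extended machine that reaches *mark* after $n$ steps. For its $i$th configuration, $i\ge0$, form a tuple $v_i$ with phase $i\bmod3$ and with the true state and statuses. Its values are as follows:

- $v_i[E_\pi]$ is the member of $\{i-1,i,i+1\}$ congruent to $\pi$ modulo 3;
- $v_i[I]=0$ and $v_i[W]=\min(i,1)$;
- if counter $\kappa$ has the value $c$, then $v_i[C_{\kappa,e}]$ is the member of $\{c-1,c\}$ with parity $e$.

For a tuple $v_i$ of phase $\pi$ we have $v_i[E_\pi]=i$ and $v_i[E_{\pi-1}]=i-1$. There is only one start tuple and only one mark tuple. So (C1) holds, and the successor pairs are exactly the consecutive ones.

An increment from $c$ retains the entry $c$, and a decrement retains the entry $c-1$. This gives (C2). The entry $c$ determines $c-1$, which gives (C3). Finally, $C_{\kappa,0}$ is 0 when the status is *zero* and positive when it is *even*. Together with the definition of $W$, this gives (C4) and (C5). $\square$

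## Appendix B. Proof of Lemma 4.4

Let $h$ be a heaviest tuple. For $i=0,\dots,K$, let $b_i$ be the weight of the tuples that differ from $h$ on $A_i$. Let $\varphi_i$ be the weight of the ordered pairs $(u,v)$, equal or not, with $u[A_i]=v[A_i]\ne h[A_i]$. Then

$$\gamma_i=2b_i-b_i^2-\varphi_i,\qquad0\le\varphi_i\le b_i^2 .$$

Since $A_0$ is a key, $\gamma_0=1-\sum_up(u)^2\ge1-p(h)=b_0$. By (6), $\gamma_0\le\frac1k\sum_i\gamma_i=O(1/q)$. Thus $p(h)\ge\frac12$, and $b_i\le2p(h)b_i\le\gamma_i$ for $i\in P$. Writing $\Delta_i=\gamma_i-\varepsilon_i$ for $i=0,\dots,K$, we conclude that

$$\varphi_0=O(q^{-2}),\qquad b_i,\ \varphi_i,\ |\Delta_i|=O(q^{-2})\quad(i\in P).\tag{B.1}$$

Define

$$\rho=\sum_ib_i-kb_0=\sum_{v\ne h}p(v)\big(|\operatorname{diff}(h,v)|-k\big),\qquad\theta=\max_{i\in P}\frac{w_i}{(2-\beta_i-b_i)^2}.$$

Then $\rho\ge0$ by (1), and $\frac14\le\theta\le\frac14+O(q^{-2})$. For a vector $y=(y_0,\dots,y_K)$, let

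$$H(y)=\sum_i(w_iy_i+\theta y_i^2)-w_0y_0-\tfrac k4y_0^2 .$$

**Lemma B.1.** *We have*

$$w_0\Delta_0-\sum_iw_i\Delta_i\le H(\varphi)-2\rho+O(1/q)|\Delta_0|+O(q^{-2})\sum_i|\Delta_i| .$$

**Proof.** Let $e_i=b_i-\beta_i$. By (5), for $i=0,\dots,K$,

$$\Delta_i+\varphi_i=2(1-\beta_i)e_i-e_i^2=(2-\beta_i-b_i)e_i .\tag{B.2}$$

By (2), $\sum_ie_i-ke_0=\rho$. Multiplying the first equality in (B.2) by $w_i$ and combining the results, we obtain

$$w_0\Delta_0-\sum_iw_i\Delta_i=-2\rho+\sum_iw_i(\varphi_i+e_i^2)-w_0(\varphi_0+e_0^2).$$

The second equality in (B.2), together with (B.1), gives

$$w_ie_i^2\le\theta(\Delta_i+\varphi_i)^2\le\theta\varphi_i^2+O(q^{-2})|\Delta_i|\qquad(i\in P)$$

and

$$w_0e_0^2\ge\tfrac k4(\Delta_0+\varphi_0)^2\ge\tfrac k4\varphi_0^2-O(1/q)|\Delta_0| .$$

Substituting these bounds proves the lemma. $\square$

Call a tuple $v\ne h$ *regular* if $\operatorname{diff}(h,v)$ is a line, and call this line its *type*. The other tuples $v\ne h$ are *irregular*. Define $\psi_i$ in the same way as $\varphi_i$, but counting only pairs of regular tuples.

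**Lemma B.2.** $H(\varphi)\le H(\psi)+2\rho$.

**Proof.** For $i\in P$, let $b_i'$ be the weight of the irregular tuples that differ from $h$ on $A_i$. Then $0\le\varphi_i-\psi_i\le2b_ib'_i$. By (1), an irregular tuple differs from $h$ at $j\ge2q$ points, and for such $j$ we have $j\le3(j-k)$. Hence $\sum_ib'_i\le3\rho$.

Since $\varphi_0\ge\psi_0$, it follows from (B.1) that

$$H(\varphi)-H(\psi)\le O(1)\sum_i(\varphi_i-\psi_i)\le O(q^{-2})\rho\le2\rho .\qquad\square$$

**Lemma B.3.** $H(\psi)\le0$.

**Proof.** Take the regular tuples whose types lie in $T$, restrict them to $U$, and use their types as sorts. The restrictions are distinct by (D1). Two tuples of types $\sigma,\tau$ agree on $[\sigma\cup\tau]$, so by (D4) we obtain an instance $s$. Let $x_v=p(v)$.

For a line $\tau$, let $z_\tau$ be the sum of $p(v)^2$ over the regular tuples of type $\tau$. Then

$$\psi_0=\sum_\tau z_\tau,\qquad\psi_i=\sum_{\tau\ni i}z_\tau+\ell_i\quad(i\in P),$$

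where $\ell_i$ is the contribution of the pairs of distinct tuples. Put $\ell=\sum_i\ell_i$.

Consider a pair $(u,v)$ counted in $\ell_i$, with types $\sigma$ and $\tau$. Both lines contain $i$, and $\operatorname{diff}(u,v)\subseteq(\sigma\cup\tau)\setminus\{i\}$. By (1), this forces $\sigma\ne\tau$. So $i$ is their common point, and $u,v$ agree on $[\sigma\triangle\tau]$. By (D3), $\sigma$ and $\tau$ are linked sorts and $u,v$ are adjacent in $s$. In particular, the pair is counted at only one point $i$, and $w_i=w$ there by (3).

Write $H(\psi)=H_2-H_1$, where

$$H_1=w_0\psi_0-\sum_iw_i\psi_i=\sum_\tau D_\tau z_\tau-w\ell,\qquad H_2=\theta\sum_i\psi_i^2-\tfrac k4\psi_0^2 .$$

By (3), (4), the safety of $d$ and the bound $w\le2$, we have

$$H_1\ge wQ_d(s,x)\ge0\qquad\text{and}\qquad H_1\ge3\psi_0-2\ell .\tag{B.3}$$

To bound $H_2$, let $\Xi=\sum_{\sigma\ne\tau}z_\sigma z_\tau$, where the sum is over ordered pairs of lines. Since two lines meet in one point,

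$$\sum_i\Big(\sum_{\tau\ni i}z_\tau\Big)^2=k\sum_\tau z_\tau^2+\Xi=k\psi_0^2-q\Xi .$$

Therefore $\sum_i\psi_i^2\le k\psi_0^2-q\Xi+2\psi_0\ell+\ell^2$. The adjacent pairs with two given sorts form a matching, so two applications of the Cauchy–Schwarz inequality give

$$\ell\le\sum_{\substack{\sigma,\tau\in T\\ \sigma\ne\tau}}\sqrt{z_\sigma z_\tau}\le|T|\sqrt\Xi .$$

As $k(\theta-\frac14)=O(1/q)$, we arrive at

$$H_2\le O(1/q)\,\psi_0^2+\theta\Big(2\psi_0\ell+\ell^2-\frac{q\ell^2}{|T|^2}\Big).$$

If $\ell\ge\psi_0$, the right-hand side is at most 0 for large $q$, and the first part of (B.3) gives $H_2\le H_1$. If $\ell<\psi_0$, the second part of (B.3) gives

$$H_2\le\big(3\theta+O(1/q)\big)\psi_0^2\le\psi_0\le3\psi_0-2\ell\le H_1 .\qquad\square$$

**Proof of Lemma 4.4.** By the three lemmas, there is a constant $C$, depending only on the sorted schema, such that

$$w_0\Delta_0-\sum_iw_i\Delta_i\le Cq^{-1}|\Delta_0|+Cq^{-2}\sum_i|\Delta_i| .$$

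Take $w'_0=w_0-Cq^{-1}\operatorname{sgn}\Delta_0$, and $w'_i=w_i+Cq^{-2}\operatorname{sgn}\Delta_i$ for $i\in P$. $\square$
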